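# Subspace Estimation from Adaptively Chosen Observations: Exact High-Dimensional Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy samples are needed to estimate a $d$-dimensional subspace of $\mathbb R^n$ from $m=o(n)$ adaptively chosen linear measurements per sample. At signal-to-noise ratio $\gamma$, bringing the squared sine of every principal angle below $\varepsilon$ takes
$$(1+o(1))\,\frac{n^2d}{\kappa\gamma^2}\left[\log\frac{n}{\max(m,d)}+\frac{1+\gamma}{\varepsilon}\right]$$
samples, with $\kappa=\kappa(m,d)$ in closed form. The formula covers growing rank and the case $m<d$. From a correlated initial estimate, the best possible learning curve solves the ordinary differential equation (ODE) of optimally tuned Oja's method on complete data, run on a slower clock. The converse allows unlimited memory and computation, and a streaming algorithm attains it. We also find the optimal accuracy when only the choice of observed entries can be adapted.

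## I. Introduction

A sensor that tracks a low-dimensional subspace often records only a small part of each sample. Oja's method [2], GROUSE [3] and PETRELS [4] are standard tools for such data. Wang, Eldar and Lu [1] described their high-dimensional dynamics by ODEs. They found that keeping a random fraction $\alpha$ of the entries has the same effect as multiplying the signal-to-noise ratio (SNR) $\gamma$ by $\alpha$. For highly incomplete data, the required sample size therefore grows like $\alpha^{-2}$.

That law concerns three algorithms and one sampling pattern. When data are discarded by design, the designer also chooses what to keep. We ask for the exact performance of the best combination of measurements and estimator. There are three contributions.

1. *The optimal learning curve.* Theorem 1 shows that the ODE of [1], at the full SNR and the best step size, is an information-theoretic limit for adaptive sensing. Compression only rescales time.

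2. *Exact sample complexity and a phase transition.* Theorem 2 gives the sample complexity without an initial estimate, including its leading constant. No scheme can shorten an initial period proportional to $\log(n/\max(m,d))$, during which the largest principal angle stays near $\pi/2$.

3. *The value of choosing entries.* Theorem 3 solves the missing-entry model at fixed rank. Adaptation saves only a logarithmic factor there.

Section II gives the model and the algorithm. Section III states the results and discusses earlier work, and Section IV draws consequences. The converse bounds are proved in Section V, and the matching upper bounds in the Supplementary Materials.

*Notation.* A *frame* is a matrix with orthonormal columns. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. Constants $C,c>0$ may depend on $\gamma$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

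## II. Problem Formulation and Overview of the Algorithm

### A. Observation Model

Let $U$ be an unknown $n\times d$ frame. The samples and observations are
$$s_k=\sqrt\gamma\,Uc_k+a_k,\qquad y_k=A_k^\top s_k,\qquad A_k\in\mathbb R^{n\times m}.$$
A *scheme* chooses each $A_k$ from the earlier observations and a random seed. After $N$ samples it returns an $n\times d$ frame $\widehat U$. In an *entry scheme*, the columns of every $A_k$ are coordinate vectors. We assume the following.

**(A.1)** The vectors $c_k$ and $a_k$ are independent standard Gaussians. The SNR $\gamma>0$ is fixed, and $\gamma,d$ are known.

**(A.2)** $1\le m=o(n)$, and $1\le d\le n^{1-c}$ for some fixed $c>0$.

Put
$$\Sigma=I+\gamma UU^\top,\quad r=\min(m,d),\quad M=\max(m,d),\quad L=\log(n/M).$$
The constant that governs the problem is
$$\kappa=\max_{0\le\beta\le r}\Big\{(m+1)\beta-\big(1+\tfrac1r\big)\beta^2\Big\}=
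\begin{cases}
m(m+1)/4,& m\le d,\\[2pt]
\dfrac{d(m+1)^2}{4(d+1)},& d\le m\le 2d+1,\\[6pt]
d(m-d),& m\ge 2d+1.
\end{cases}\tag{1}$$
The maximizer is $\beta=ar$, where $a=\min\{1,\frac{m+1}{2r+2}\}$, and $mr/4\le\kappa\le mr$. We say that $N$ samples take *time*
$$t=\frac{\kappa N}{n^2d}.$$

### B. Oja's Method with Tilted Sensing

Given a current frame $X$, the algorithm estimates the gradient $\Gamma=(I-XX^\top)\Sigma X$ and takes a step along it. Its first $r$ sensing vectors mix a direction inside $X$ with one outside $X$. The others lie outside $X$.

**Algorithm 1 (one block).** The inputs are $X$, a nominal squared cosine $q\in(0,1)$, a step $\delta>0$, and an oversampling factor $K\ge1$. Set
$$v=1+\gamma q,\qquad B=\Big\lceil \frac{K\delta v}{\gamma^2(1-q)}\cdot\frac{n^2d}{\kappa}\Big\rceil .$$

1. For each of the next $B$ samples, draw a uniform $d\times r$ frame $G_1$. Independently draw a uniform $n\times m$ frame $[F_1\;F_2]$ orthogonal to $X$, where $F_1$ has $r$ columns. Put
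$$G=[\sqrt a\,G_1\;\;0]\in\mathbb R^{d\times m},\qquad F=[\sqrt{1-a}\,F_1\;\;F_2].$$
Measure with $A=XG/\sqrt v+F$, and form $T=F(yy^\top-I)G^\top$.
2. Set $\widehat\Gamma=\dfrac{\sqrt v\,(n-d)d}{\kappa B}\sum T$.
3. Set $\widetilde X=X+(\delta/\gamma)\widehat\Gamma$, and return $\widetilde X(\widetilde X^\top\widetilde X)^{-1/2}$.

Only two $n\times d$ matrices are kept between samples. Section S-III gives a deterministic schedule for $q$ and $K$, together with a short initialization.

## III. Main Results: Exact Limits

### A. Performance Metric

Let $\theta_1,\dots,\theta_d$ be the principal angles between $U$ and $\widehat U$, and let $\theta_{\max}$ be the largest. Their cosines are the singular values of $U^\top\widehat U$. Progress is conveniently measured by applying
$$\varphi(z)=\log z+(1+\gamma)z$$
to the squared cotangents of these angles.

### B. Main Ideas

The following heuristic explains (1). Take $d=1$ and small $q$, and write $f_1,\dots,f_m$ for the directions outside $X$. For $i\ge2$, the covariance of measurements $1$ and $i$ is about $\sqrt a\,f_i^\top\Gamma$, and it carries Fisher information $a$. The variance of measurement $1$ shifts by $2\sqrt{a(1-a)}\,f_1^\top\Gamma$, which carries information $2a(1-a)$. The total is $a(m+1-2a)$, as in (1).

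A converse faces two difficulties. First, information collected along the current estimate is wasted, yet the usual Bayesian Cramér–Rao bound counts it. Second, a scheme may learn different directions at different, data-dependent speeds. We address the first by occasionally revealing the true projection of $U$ on the measured directions, and counting information only outside them. We address the second with a concave function of a $d\times d$ information matrix.

### C. The Limits of Adaptive Sensing and Sampling

**Theorem 1 (Optimal learning curve).** *Fix $q_0\in(0,1)$ and $t>0$. Suppose the scheme is given a frame $X_0$, and $U$ is uniform subject to $U^\top X_0=\sqrt{q_0}\,I$. Let $N=\lfloor tn^2d/\kappa\rfloor$, and let $q(\cdot)$ solve*
$$\frac{dq}{dt}=\frac{\gamma^2q(1-q)^2}{1+\gamma q},\qquad q(0)=q_0.\tag{2}$$

*(a) For each $q'<q(t)$, iterating Algorithm 1 achieves $\cos^2\theta_{\max}\ge q'$ w.h.p.*

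*(b) For each $q'>q(t)$, no scheme achieves $\cos^2\theta_{\max}\ge q'$ w.h.p.*

In the variable $z=q/(1-q)$, the solution of (2) is $\varphi(z(t))=\varphi(z_0)+\gamma^2t$.

**Theorem 2 (Sample complexity).** *Suppose no initial estimate is given. Let $n^{-O(1)}\le\varepsilon\le1/2$, fix $\rho>0$, and define*
$$N_*=\frac{n^2d}{\kappa\gamma^2}\Big(L+\frac{1+\gamma}{\varepsilon}\Big).$$

*(a) If $\rho>1$, some scheme with at most $\rho N_*$ samples achieves $\sin^2\theta_{\max}\le\varepsilon$ w.h.p., uniformly over $U$.*

*(b) If $\rho<1$ and $U$ is uniform, every scheme with at most $\rho N_*$ samples has $\mathbb P(\sin^2\theta_{\max}\le\varepsilon)\le\rho+o(1)$.*

*(c) If $\rho<1$ and $U$ is uniform, every scheme with at most $\rho\,n^2dL/(\kappa\gamma^2)$ samples has $\mathbb E\cos^2\theta_{\max}\to0$.*

**Theorem 3 (Adaptively chosen entries).** *Fix $d$ and $z>0$. Let $m\ge2$, let $U$ be uniform, and let*
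$$N=\Big\lfloor \frac{z\,d\,n^3}{2\gamma^2\lfloor m^2/4\rfloor L}\Big\rfloor .$$

*(a) For each $q'<z/(1+z)$, some entry scheme achieves $\cos^2\theta_{\max}\ge q'$ w.h.p.*

*(b) Every entry scheme has $\frac1d\sum_\ell\mathbb E\cos^2\theta_\ell\le z/(1+z)+o(1)$.*

### D. Related Work

Rates for nonadaptive compressive covariance estimation were obtained in [9], whose estimator we use for initialization. Sample complexity bounds with a budget of entries per sample appear in [10]. Adaptive entry sampling has also been used to overcome coherence [11], [12].

The closest algorithmic work is that of Ongie, Hong, Zhang and Balzano [5], who adapt the sensing vectors to the current subspace estimate. Saad-Falcon, Ancelin and Romberg [6] prove global convergence for $d=1$, $m=2$, with error of order $n^2/N$ after a warm-up. Their design measures the estimate and a random orthogonal direction, which is the case $a=1$ of Algorithm 1. Our block updates follow [7], [8]. To our knowledge, the optimal constant, design and learning curve were not previously known, even for $d=1$.

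Lower bounds based on the gradual growth of overlap are known for matrix–vector queries [13] and ridge bandits [15]. Related one-measurement problems are treated in [14], [16], up to constant or logarithmic factors. Optimized online learning curves such as (2) go back to statistical physics [18]. With complete data, Dey [17] finds a sharp transition for Oja's method at order $n\log n$ samples. That result concerns one algorithm, whereas Theorem 2(c) applies to all schemes.

Our converse borrows the integration by parts behind the van Trees inequality [19], the additivity of Fisher information in interactive protocols [20], and the device of revealing random side information [21]. The new step is their combination in the matrix potential of Section V.

## IV. Implications

### A. Algorithmic Insights

*1. Missing data versus time.* Take equal signal strengths, unit noise and $Q=\sqrt q\,I$ in [1, Theorem 1]. With step size $\tau$, that ODE becomes
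$$\dot q=2\tau\alpha\gamma\,q(1-q)-\tau^2q(1+\alpha\gamma q).$$
Maximizing over $\tau$ gives (2) with $\alpha\gamma$ in place of $\gamma$, and with $n$ samples per unit time. For $m=\alpha n\gg d$, Theorem 1 keeps the full SNR and uses $n/\alpha$ samples per unit time. The table compares leading-order sample sizes for fixed $d$, large $m$, and small $\alpha$ and $\varepsilon$.

| Observations | Samples, in units of $n/\gamma^2$ |
|---|---|
| Random entries, best step size in [1], correlated start | $\dfrac{1}{\alpha^2\varepsilon}$ |
| Best entry scheme | $\dfrac{2d}{\alpha^2\varepsilon\log(1/\alpha)}$ |
| Best scheme | $\dfrac1\alpha\Big(\log\dfrac1\alpha+\dfrac{1+\gamma}{\varepsilon}\Big)$ |

*2. Stored samples do not help.* With complete data, batch PCA outperforms Oja's method. In Theorem 1, a streaming algorithm matches every scheme that retains all its observations.

### B. Phase Transitions

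For fixed $\varepsilon$, Theorem 2 gives an abrupt transition at $n^2dL/(\kappa\gamma^2)$ samples. Below it, some direction of $U$ is asymptotically orthogonal to the estimate. Above it, all directions can be recovered.

The optimal design changes form at $m=2d+1$. From there on, it measures the current estimate and $m-d$ random directions. With fewer measurements, the sensing vectors are tilted. At $m=d+1$, tilting raises the objective in (1) by the factor $(d+2)^2/(4d+4)$.

## V. Proofs of the Converse Bounds

### A. An Information Matrix

We may assume each $A_k$ is a frame, since any $m$ linear measurements are functions of $m$ orthonormal ones.

Introduce an observer who sees the seed and the observations. From time to time, the observer is also told $U^\top e$ for a unit vector $e$ determined by what the observer already knows. The scheme never sees these values.

Let $V$ be the span of the revealed directions. It starts at $\operatorname{span}X_0$ in Theorem 1, where $z_0=q_0/(1-q_0)$. Otherwise it starts at $\{0\}$, and we put $z_0=0$. Let $P$ project onto $V$, and let $R$ project onto $(V+\operatorname{span}U)^\perp$. Define
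$$E=U^\top PU,\qquad D=I-E,\qquad S=D^{-1}-I.$$
These three matrices are known to the observer. If $V$ contains the columns of $\widehat U$, the ordered eigenvalues of $S$ dominate the numbers $\cot^2\theta_\ell$.

Let $\mathbb E'$ denote expectation given the observer's current knowledge. Each $A_k$ and each revealed direction is a function of the past. Hence the posterior is the invariant measure on the frames with the known value of $PU$, reweighted by
$$\mathcal L(U)=\prod_k\mathcal N\big(y_k;\,0,\,I+\gamma A_k^\top UU^\top A_k\big).$$
Let $\Xi$ be the gradient of $\log\mathcal L$ in $\mathbb R^{n\times d}$. For a number $\bar n\ge1$ chosen below, put
$$Z=S+\bar n^{-2}\,\mathbb E'[\Xi^\top R\,\Xi].$$
A superscript $+$ denotes the value after an operation.

**Lemma 1 (Revealing a direction).** *If $e\perp V$ and $n-\dim V-d-2\ge\bar n$, then revealing $U^\top e$ gives*
$$\mathbb E'Z^+\preceq Z+\frac2{\bar n}(I+S).$$

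*Proof.* Write
$$n_R=\operatorname{rank}R,\quad h=U^\top e,\quad g=D^{-1}h,\quad \xi=\Xi^\top Re,\quad \omega=\|Re\|^2=1-h^\top g.$$
Then $D^+=D-hh^\top$ and $R^+=R-Ree^\top R/\omega$. By the Sherman–Morrison formula,
$$\mathbb E'Z^+-Z=\mathbb E'\,\frac{gg^\top-\bar n^{-2}\xi\xi^\top}{\omega}.\tag{3}$$

Fix $b\in\mathbb R^d$. The vector field $\mathcal W(U)=Re\,b^\top$ is tangent to the support of the posterior. To compute its divergence, write $(I-P)U=OD^{1/2}$, with $O$ a frame in $V^\perp$. In these coordinates the field is $(I-OO^\top)e\,b^\top D^{-1/2}$. Its derivative along a tangent vector $\dot O$ is
$$-(\dot OO^\top+O\dot O^\top)e\,b^\top D^{-1/2}.$$
This vanishes when $\dot O=O\Omega$ with $\Omega$ antisymmetric. The remaining tangent vectors have columns in the range of $R$. Taking the trace over them gives $\operatorname{div}\mathcal W=-n_R\,b^\top g$.

The derivatives of $h$ and $\omega$ along the field are $\omega b$ and $-2\omega\,b^\top g$. Therefore
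$$\mathcal W\Big(\frac{b^\top g}{\omega}\Big)=b^\top D^{-1}b+\frac{2(b^\top g)^2}{\omega},\qquad \mathcal W\log\mathcal L=b^\top\xi .$$
Integration by parts yields
$$\mathbb E'\frac{(b^\top g)(b^\top\xi)}{\omega}=(n_R-2)\,\mathbb E'\frac{(b^\top g)^2}{\omega}-b^\top D^{-1}b.\tag{4}$$
To justify (4), replace the denominator of the test function by $\omega+\epsilon$ and let $\epsilon\downarrow0$. Under the invariant measure, $\omega$ is $\mathrm{Beta}(n_R/2,d/2)$ with $n_R\ge3$, so $1/\omega$ is integrable. The posterior density and $\Xi$ are bounded on the compact support, so dominated convergence applies. Also $\omega>0$ almost surely, so $D^+$ remains invertible.

Finally, insert $\bar n^{-2}(b^\top\xi)^2\ge2\bar n^{-1}(b^\top g)(b^\top\xi)-(b^\top g)^2$ into (3), and use (4) with $n_R-2\ge\bar n$. ∎

For a sensing frame $A$, define
$$W=A^\top U,\quad H=A^\top(I-P)U,\quad \Sigma_A=I+\gamma WW^\top,\quad \mathsf K=\Sigma_A^{-1/2}A^\top RA\,\Sigma_A^{-1/2}.$$

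**Lemma 2 (Taking a sample).** *Observing one sample through $A$ gives $\mathbb E'Z^+=Z+\bar n^{-2}\mathbb E'J$, where*
$$J=\gamma^2\,W^\top\Sigma_A^{-1/2}\big[(\operatorname{tr}\mathsf K)I+\mathsf K\big]\Sigma_A^{-1/2}W.$$

*Proof.* Write $y=\Sigma_A^{1/2}g$, with $g$ standard Gaussian. The increment of $\Xi$ is $\gamma A\Sigma_A^{-1/2}(gg^\top-I)\Sigma_A^{-1/2}W$. It has mean zero given $U$ and the past. Now use $\mathbb E[(gg^\top-I)\mathsf K(gg^\top-I)]=(\operatorname{tr}\mathsf K)I+\mathsf K$. ∎

**Lemma 3 (Bound over all designs).** *Let $0<\eta\le1$, and let $\Lambda\succ0$ satisfy $E\preceq\Lambda^{-1}$. Then*
$$\gamma^{-2}\operatorname{tr}[(\Lambda+\gamma I)J]\le(1+24\eta)\kappa+\frac{12m}{\eta}\operatorname{tr}(\Lambda H^\top H).\tag{5}$$
*If $V=\{0\}$, we also have $(1+\gamma)\operatorname{tr}J\le\gamma^2\kappa$.*

*Proof.* Put $w=W\Lambda^{1/2}=w_0+w_1$, where $w_0=A^\top PU\Lambda^{1/2}$ and $w_1=H\Lambda^{1/2}$. The matrix $PU\Lambda^{1/2}$ is a contraction with range in $V$. Hence $A^\top RA\preceq I-w_0w_0^\top$ and $\|w_0\|_F^2\le r$. Define
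$$\mathsf B=\Sigma_A^{-1/2}W(\Lambda+\gamma I)W^\top\Sigma_A^{-1/2},\qquad \Delta=\Sigma_A^{-1/2}(ww^\top-w_0w_0^\top)\Sigma_A^{-1/2}.$$
Since $I-\mathsf B=\Sigma_A^{-1/2}(I-ww^\top)\Sigma_A^{-1/2}$, we have
$$0\preceq\mathsf K\preceq I-\mathsf B+\Delta,\qquad u:=\|\Delta\|_*\le\eta r+\frac2\eta\|w_1\|_F^2.$$

Let $\beta=\operatorname{tr}\mathsf B$. The matrix $\mathsf B$ is positive semidefinite with rank at most $r$, so $\beta\le r+u$ and $\operatorname{tr}\mathsf B^2\ge\beta^2/r$. The left side of (5) equals $\beta\operatorname{tr}\mathsf K+\operatorname{tr}(\mathsf K\mathsf B)$.

If $u\le r$, this quantity is at most
$$(m+1)\beta-(1+1/r)\beta^2+2\beta u\le\kappa+(m+1)u+4ru\le\kappa+6mu.$$
If $u>r$, then $\mathsf K\preceq I$ bounds it by $(m+1)\beta\le4mu$. Since $mr\le4\kappa$, both cases give (5).

When $V=\{0\}$, we have $A^\top RA=I-WW^\top$. The same calculation then applies with $\Lambda=I$ and with $\Delta$ replaced by zero. ∎

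### B. The Main Inequality

Fix $p\in[0,1]$ and $\eta>0$. After each $A_k$ is chosen, toss an independent coin with heads probability $p$. On heads, reveal an orthonormal basis of the part of $V+\operatorname{span}A_k$ orthogonal to $V$. Then take the sample.

If $p>0$, freeze the observer's process after the round containing head number $\lceil pN/\eta\rceil$. If it is never frozen, finish by revealing the span of $\widehat U$. Freezing has probability at most $\eta$ by Markov's inequality, and it is independent of $(U,\widehat U)$.

At most $j_*=m\lceil pN/\eta\rceil+d$ directions are revealed after the start. Suppose
$$(j_*+2d+2)/n\le\zeta\le1/10,\tag{6}$$
and take $\bar n=(1-\zeta)n$. When $j$ directions have been revealed, set
$$Y=(1+2/\bar n)^{j_*-j}(I+Z)-I.$$
The prefactor lies in $[1,1+3\zeta]$. Lemmas 1 and 2 give three properties:

- $Y\succeq S$ always, and initially $Y\preceq[z_0+3\zeta(1+z_0)]I$.
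- Revealing a direction does not increase $Y$ in conditional mean.
- Taking a sample increases $Y$ in conditional mean by at most $(1+3\zeta)\bar n^{-2}\mathbb E'J$.

On heads, the subsequent sample has $J=0$, because its sensing directions lie in $V$. Moreover, $E$ increases by at least $H^\top H$, with $H$ evaluated before the toss. Indeed, $(I-P)AA^\top(I-P)$ is a contraction supported on the newly revealed directions.

**Proposition 1.** *Consider any scheme that takes time $t>0$. Suppose $24\gamma^2m\le\eta^2n^2$ and*
$$\frac{100M(1+\gamma^2t)}{\eta^3n}\le\zeta\le\eta\le\frac1{10}.$$
*With $\bar z=(1+5\eta)z_0+5\zeta$ and an absolute constant $C$,*
$$\frac1d\sum_\ell\mathbb E\big[\varphi(\cot^2\theta_\ell+\zeta)-\varphi(\zeta)\big]\le(1+C\eta)\big[\varphi(\bar z)-\varphi(\zeta)+\gamma^2t\big],\tag{7}$$
$$\mathbb E\prod_\ell(\cot^2\theta_\ell)^{1/d}\le2\bar z\,e^{(1+C\eta)\gamma^2t}.\tag{8}$$

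*Proof.* Take $p=24\gamma^2m/(\eta^2n^2)$. Since $m^2d/\kappa\le4M$, condition (6) holds. Define
$$\Pi=(1+\eta)Y-\eta E+\zeta I.$$
Because $E\preceq S$, we have $\Pi\succeq S+\zeta I$. Initially $\Pi\preceq\bar zI$. Over one round,
$$\mathbb E'[\Pi^+-\Pi]\preceq\mathbb E'\big[c_0n^{-2}J-\eta p\,H^\top H\big],\qquad c_0=\frac{(1+\eta)(1+3\zeta)}{(1-\zeta)^2}\le2.\tag{9}$$

The function $\Phi(\Pi)=\operatorname{tr}\varphi(\Pi)-d\varphi(\zeta)$ is concave, increasing, and nonnegative along the process. Its gradient is $\Lambda+\gamma I$ with $\Lambda=I+\Pi^{-1}$. From $\Pi\succeq S$ we get
$$\Lambda^{-1}=I-(I+\Pi)^{-1}\succeq E,$$
so Lemma 3 applies. By the choice of $p$, the negative term in (9) cancels the last term in (5). Concavity gives
$$\mathbb E'\Phi(\Pi^+)\le\Phi(\Pi)+(1+C\eta)\gamma^2\kappa/n^2.$$
The final revelation does not increase $\Phi$ in mean. Sum over the rounds and restrict to the event that the process is not frozen. This proves (7).

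For (8), use the concave increasing function $\Psi(\Pi)=(\det\Pi)^{1/d}$, whose gradient is $\Psi\,\Pi^{-1}/d$. Apply Lemma 3 with $\Lambda=\Pi^{-1}$ and discard the nonnegative term $\gamma\operatorname{tr}J$. This gives
$$\mathbb E'\Psi(\Pi^+)\le\Psi(\Pi)\Big[1+(1+C\eta)\frac{\gamma^2\kappa}{n^2d}\Big].$$
Iterate and restrict to the same event. ∎

### C. Completion of the Converse Proofs

*Proof of Theorem 1(b).* Suppose a level $q'<1$ is achieved w.h.p., and put $z'=q'/(1-q')$. Apply (7) with $\zeta=\eta$. Let $n\to\infty$ and then $\eta\to0$. Since $\eta\varphi(\eta)\to0$, we obtain $\varphi(z')\le\varphi(z_0)+\gamma^2t$. Thus $q'\le q(t)$. ∎

*Proof of Theorem 2(b) and (c).* For fixed $\eta$ and $t=O(L^2)$, the smallest admissible $\zeta$ equals $e^{-L+O(\log L)}$. Part (c) follows from (8) once $(1+C\eta)\rho<1$.

For (b), first let $\varepsilon\ge L^{-2}$. On the event $\sin^2\theta_{\max}\le\varepsilon$, every bracket on the left of (7) is at least $(1-o(1))(L+(1+\gamma)/\varepsilon)$. The right side is $(1+C\eta)(\gamma^2t+O(1))$. Let $n\to\infty$ and then $\eta\to0$.

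If $\varepsilon<L^{-2}$, take $p=0$ and $\zeta=(3d+2)/n$. The properties of $Y$ and the last assertion of Lemma 3 give
$$\frac1d\sum_\ell\mathbb E\cot^2\theta_\ell\le o(1)+(1+o(1))\frac{\gamma^2t}{1+\gamma}\le\frac{\rho+o(1)}{\varepsilon}.$$
Markov's inequality finishes the proof. ∎

*Proof of Theorem 3(b).* Fix a small $\eta$. Take $p=\eta^2n/(mN)$ and $\zeta=3\eta$, so that (6) holds for large $n$. Before the final revelation, $V$ is a coordinate subspace.

Suppose $i$ of the $m$ observed coordinates have been revealed. Then $A^\top RA$ is dominated by the projector on the other $m-i$. Using $\Sigma_A^{-1}W=W(I+\gamma W^\top W)^{-1}$ in Lemma 2, we get
$$\operatorname{tr}J\le\gamma^2\big[(m-i)\|A^\top PU\|_F^2+(m+1)\|H\|_F^2\big].$$

Let $U_l$ be the $l$th row of $U$, and put $b=2(1+\eta)L/n$. The variable $n\|U_l\|^2$ is dominated in convex order by $\chi^2_d$, as one sees by conditioning a Gaussian vector on its direction. Hence
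$$\mathbb E\sum_l(\|U_l\|^2-b)_+\le\mathbb E(\chi_d^2-nb)_+=o(m/n).\tag{10}$$
Since $i(m-i)\le\lfloor m^2/4\rfloor$, the first term in the bracket has mean at most $\lfloor m^2/4\rfloor b+o(m^2/n)$.

For the second term, $\operatorname{tr}E\le d$ gives $p\sum_k\mathbb E\|H_k\|_F^2\le d$, where the sum runs until freezing. Its total contribution is therefore $O(Nm^2/(\eta^2n))=o(Nm^2L/n)$.

The properties of $Y$ now yield
$$\frac{1-\eta}{d}\sum_\ell\mathbb E\cot^2\theta_\ell\le C\eta+(1+C\eta)z+o(1).$$
Let $\eta\to0$ and apply Jensen's inequality to $x/(1+x)$. ∎

## VI. Conclusion

For $m=o(n)$, the best adaptive scheme follows the complete-data Oja ODE, on a clock set by $\kappa(m,d)$. This determines the optimal learning curve and sample complexity. Adaptive choice of entries recovers only a logarithmic part of the loss caused by missing data.

The results assume Gaussian data with equal, known signal strengths. Unequal strengths, and the exact curve at a fixed positive ratio $m/n$, remain open. Theorems 1(b) and 2(b) rule out success with high probability. We prove that the success probability tends to zero only in the regime of Theorem 2(c).

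## References

[1] C. Wang, Y. C. Eldar and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," arXiv:1805.06834, 2018.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, 1982.

[3] L. Balzano, R. Nowak and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," *Allerton*, 2010.

[4] Y. Chi, Y. C. Eldar and R. Calderbank, "PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations," *IEEE Trans. Signal Process.*, 2013.

[5] G. Ongie, D. Hong, D. Zhang and L. Balzano, "Enhanced online subspace estimation via adaptive sensing," *Asilomar*, 2017.

[6] A. Saad-Falcon, B. Ancelin and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv preprint, 2025.

[7] I. Mitliagkas, C. Caramanis and P. Jain, "Memory limited, streaming PCA," *NeurIPS*, 2013.

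[8] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[9] M. Azizyan, A. Krishnamurthy and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, 2018.

[10] A. Gonen, D. Rosenbaum, Y. C. Eldar and S. Shalev-Shwartz, "Subspace learning with partial information," *JMLR*, 2016.

[11] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," *NeurIPS*, 2013.

[12] G. Ongie, D. Hong, D. Zhang and L. Balzano, "Online estimation of coherent subspaces with adaptive sampling," *IEEE SSP Workshop*, 2018.

[13] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[14] T. Lattimore and B. Hao, "Bandit phase retrieval," *NeurIPS*, 2021.

[15] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, 2024.

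[16] M. Blanchard, D. Ostrovskii and A. Saha, "Bandit PCA with minimax optimal regret," arXiv:2607.10936, 2026.

[17] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[18] C. Van den Broeck and P. Reimann, "Unsupervised learning by examples: On-line versus off-line," *Phys. Rev. Lett.*, 1996.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[20] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[22] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, 1999.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

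[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

---

# Supplementary Materials

## S-I. Some Useful Inequalities

We use the following standard facts.

**(F.1)** [22] If martingale differences satisfy $\mathbb E[|\xi_k|^j\mid\text{past}]\le j!\,\nu b^{j-2}$ for all $j\ge2$, then
$$\max_{l\le B}\Big|\sum_{k\le l}\xi_k\Big|\le C(\sqrt{B\nu u}+bu)$$
with probability at least $1-2e^{-u}$. Centering a variable changes this moment condition only by constants.

**(F.2)** [23] If $Z_1,\dots,Z_B$ are i.i.d. $d\times d$ matrices with $0\preceq Z_k\preceq bI$, then
$$\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|\le C\big(\sqrt{Bb\|\mathbb EZ_1\|u}+bu\big)$$
with probability at least $1-2de^{-u}$.

**(F.3)** [24] For a standard Gaussian $g$, we have $\mathbb E|g^\top\Omega g-\operatorname{tr}\Omega|^j\le j!\,(C\|\Omega\|_F)^j$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. Maximizing over such nets determines a spectral norm within a factor of two.

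**(F.4)** If $O$ is a uniform $n\times k$ frame, then $\mathbb E\|O^\top U\|\le C\sqrt{(k+d)/n}$. If $k/d\to\infty$, all singular values of $O^\top U$ are $(1+o(1))\sqrt{k/n}$ w.h.p. Both follow from the singular value bounds for Gaussian matrices [24].

## S-II. Analysis of One Block

Write $Q=U^\top X$ and $\mathcal E=\widehat\Gamma-\Gamma$. In this section, $t=\kappa B/(n^2d)$ is the time taken by the block.

**Lemma 4.** *Suppose $t$ is bounded below by a positive constant and above by a power of $n$. Let $\iota=\|Q^\top Q-qI\|$. With probability $1-n^{-\omega(1)}$,*
$$\big\|\mathcal E^\top\mathcal E-(v/t)I\big\|\le(C\iota+o(1))\,v/t.\tag{S1}$$
*For any fixed $n\times d$ frame $O$ and any $u>0$ with $d+u\le nt$, with probability at least $1-2e^{-u}$,*
$$\|O^\top\mathcal E\|\le C\sqrt{(d+u)/(nt)}.\tag{S2}$$

*Proof. Mean.* Given the design, $y$ has covariance
$$\Sigma_y=\frac{G^\top X^\top\Sigma XG}{v}+\frac{G^\top\Gamma^\top F+F^\top\Gamma G}{\sqrt v}+F^\top\Sigma F.$$
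In $\mathbb ET=\mathbb E\,F(\Sigma_y-I)G^\top$, terms odd in $G$ vanish. The second moments of uniform frames give
$$\mathbb E\,FF^\top\Gamma GG^\top=\frac{(m-ar)ar}{(n-d)d}\,\Gamma,\qquad \mathbb E\,FG^\top\Gamma^\top FG^\top=\frac{ra(1-a)}{(n-d)d}\,\Gamma.$$
The numerators sum to $\kappa$, so $\mathbb E\widehat\Gamma=\Gamma$.

*Second moment.* Put $D_0=F^\top F=\operatorname{diag}((1-a)I_r,I_{m-r})$. Since $G^\top G+D_0=I$,
$$\|\Sigma_y-I\|\le\gamma\iota+C\|F^\top U\|.$$
Given the design, the mean of $(yy^\top-I)D_0(yy^\top-I)$ is
$$\operatorname{tr}(D_0\Sigma_y)\Sigma_y+2\Sigma_yD_0\Sigma_y-\Sigma_yD_0-D_0\Sigma_y+D_0.$$
This differs from $(\operatorname{tr}D_0)I+D_0$ by at most $Cm\|\Sigma_y-I\|$ in norm. Also,
$$\mathbb E\,G[(\operatorname{tr}D_0)I+D_0]G^\top=(m-ar+1-a)\frac{ar}{d}\,I=\frac\kappa d\,I.$$
Let $\bar T=T-\mathbb ET$. Using (F.4), $mr\le4\kappa$ and $\|\mathbb ET\|\le C\kappa/(nd)$, we obtain
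$$\big\|\mathbb E\bar T^\top\bar T-(\kappa/d)I\big\|\le(C\iota+o(1))\,\kappa/d.\tag{S3}$$

*Bilinear forms.* For unit vectors $x\in\mathbb R^n$ and $b\in\mathbb R^d$, put $f=F^\top x$ and $g=G^\top b$. Then
$$x^\top Tb=(f^\top y)(g^\top y)-f^\top g.$$
We have $\|f\|\|g\|\le1$ and $\mathbb E\|f\|^2\|g\|^2\le C\kappa/(nd)$. By (F.3), $x^\top\bar Tb$ satisfies (F.1) with a constant scale and $B\nu\le Cnt$. The coefficient of $\sum T$ in $\widehat\Gamma$ is $(1+o(1))\sqrt v/(nt)$. A union bound over two $d$-dimensional nets proves (S2).

*Gram matrix.* Let $\mathcal S_l=\sum_{k\le l}\bar T_k$. Then
$$\|\mathcal S_lb\|^2=\sum_{k\le l}\|\bar T_kb\|^2+2\sum_{k\le l}\langle\mathcal S_{k-1}b,\bar T_kb\rangle.\tag{S4}$$
Gaussian tails give $\|\bar T_k\|^2\le Cmr\log^4n$ for all $k$, except with probability $n^{-\omega(1)}$. Truncation at this level changes (S3) by $n^{-\omega(1)}$. Since $mr/n^2\le n^{-c}$, (F.2) with $u=\log^2n$ gives
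$$\Big\|\sum_{k\le B}\bar T_k^\top\bar T_k-n^2tI\Big\|\le(C\iota+o(1))\,n^2t.$$

For each $b$ in a $1/4$-net, stop the last sum in (S4) when $\|\mathcal S_lb\|^2$ first exceeds $C_1n^2t$. Apply (F.1) and the bilinear moment bound with $u=\sqrt{nd}$, so that $d\ll u\ll n$. With probability $1-n^{-\omega(1)}$, all the stopped sums are uniformly at most
$$Cn\sqrt t\,(\sqrt{ntu}+u)=o(n^2t).$$
For large $C_1$, (S4) then shows that stopping never occurs. The net bound yields (S1). ∎

**Lemma 5.** *Fix a sufficiently small $\eta$, and let $\delta=\eta^2$. Suppose the squared cosines of $X$ lie in $[q,\bar q]\subset(0,1]$, with $\eta^4nq\ge d$ and $1-q\ge n^{-O(1)}$. Put $\epsilon_1=C(\bar q-q+\eta)$.*

*Except with probability $2e^{-\eta^4nq}+n^{-\omega(1)}$, one block with $K=1$ puts all squared cosines in*
$$\Big[\,q\{1+\delta(1-q)(1-\epsilon_1)\},\ \ \bar q\{1+\delta(1-q)(1+\epsilon_1)\}\,\Big].\tag{S5}$$
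*With $K=K_0$, a large constant depending only on $\gamma$, they are all at least $q\{1+\delta(1-q)\}$, with the same probability bound.*

*Proof.* Take $K=1$. We have $\Gamma=\gamma(I-XX^\top)UQ$, so $\|(\delta/\gamma)\Gamma\|\le\eta\sqrt{\delta(1-q)}$. Also $X^\top\widehat\Gamma=0$ and $(\delta/\gamma)^2v/t=(1+o(1))\delta(1-q)$. By (S1), the eigenvalues of $\widetilde X^\top\widetilde X$ are
$$1+\delta(1-q)\big(1+O(\bar q-q+\eta)\big).\tag{S6}$$

Next,
$$U^\top\widetilde X=[I+\delta(I-QQ^\top)]Q+(\delta/\gamma)U^\top\mathcal E.$$
The map $x\mapsto x(1+\delta(1-x^2))$ is increasing on $[0,1]$. The singular values of the first term therefore lie between $\sqrt q\,(1+\delta(1-q))$ and $\sqrt{\bar q}\,(1+\delta(1-q))$.

For the second term, use $X^\top\mathcal E=0$ and $\|(I-XX^\top)U\|\le\sqrt{1-q}$. Inequality (S2) with $u=\eta^4nq$ bounds its norm by $C\eta\delta(1-q)\sqrt q$. Squaring and dividing by (S6) proves (S5).

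With $K=K_0$ large, the eigenvalues in (S6) are at most $1+\delta(1-q)/2$. This proves the last assertion. ∎

## S-III. Proofs of Theorems 1(a) and 2(a)

After each block, replace $[q,\bar q]$ by the interval supplied by Lemma 5, capping $\bar q$ at one. This defines a deterministic schedule.

Put $z=q/(1-q)$. If $K=1$ and $\bar q-q=O(\eta)$, a block increases $\log z$ by $\delta(1+O(\eta))$. Its duration satisfies
$$\gamma^2t_{\rm block}=(1+o(1))\,\delta[1+(1+\gamma)z]=(1+O(\eta))\,[\varphi(z^+)-\varphi(z)].\tag{S7}$$

*Proof of Theorem 1(a).* Start with $q=\bar q=q_0$, and run as many blocks with $K=1$ as fit in time $t$. There are at most $\gamma^2t/\delta$ of them. By (S5), the width $w=\bar q-q$ satisfies $w^+\le(1+C\delta)w+C\delta\eta$. Hence $w=O(\eta)$ throughout, with a constant depending on $t$.

The value of $z$ stays bounded, so the unused time is $O(\delta)$. Summing (S7) gives $\varphi(z)\ge\varphi(z_0)+\gamma^2t-O(\eta)$. Choose $\eta$ small. ∎

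Initialization uses a nonadaptive covariance estimate in a smaller space.

**Lemma 6.** *Let $\max(m,2)\le k=o(n)$ and $K\ge1$. Suppose the samples are $\mathcal N(0,I_k+\Delta)$, with $0\preceq\Delta\preceq\gamma I$ and $\operatorname{rank}\Delta\le d$. From $B=\lceil Kkn^2/m^2\rceil$ samples one can form a symmetric $\widehat\Delta$ such that, for fixed unit vectors $x,x'$ and $0<u\le Kn^2/k$,*
$$\mathbb P\Big(|x^\top(\widehat\Delta-\mathbb E\widehat\Delta)x'|>\frac Cn\sqrt{\frac{ku}{K}}\Big)\le2e^{-u}.\tag{S8}$$
*Moreover, $\|\widehat\Delta-\mathbb E\widehat\Delta\|\le Ck/(n\sqrt K)$ with probability at least $1-e^{-k}$. Either of the following designs may be used.*

*(i) Uniform sensing frames. Then $\mathbb E\widehat\Delta-\Delta$ is a multiple of $I$.*

*(ii) Uniform sets of $m\ge2$ entries, with $C$ allowed to depend on $d$. Then $\mathbb E\widehat\Delta$ is the off-diagonal part of $\Delta$.*

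*Proof.* In (i), let $T=A(yy^\top-I)A^\top$. The fourth moments of a uniform frame give $\mathbb ET=c_1\Delta+c_2(\operatorname{tr}\Delta)I$, with
$$c_1=\frac{m(mk+k-2)}{k(k-1)(k+2)}.$$
In (ii), let $T$ be the off-diagonal part of $Ayy^\top A^\top$, and put $c_1=m(m-1)/(k(k-1))$. In both cases $c_1\ge m^2/(2k^2)$. Define $\widehat\Delta=\sum T/(c_1B)$.

By (F.3), given $A$, the $j$th absolute moment of $x^\top Tx'$ is at most $j!(Cb_A)^j$. In (i), $b_A=\|A^\top x\|\|A^\top x'\|$. In (ii), $b_A^2=\sum x_i^2x_l'^2$, summed over distinct observed indices $i,l$. In both cases $b_A\le1$ and $\mathbb Eb_A^2\le3m^2/k^2$. Now (F.1) gives (S8), and a net gives the norm bound. ∎

*Proof of Theorem 2(a).* Choose a uniform $n\times k$ frame $O$, with $k=M\lceil\sqrt L\rceil$. By (F.4), the nonzero eigenvalues of $\Delta=\gamma O^\top UU^\top O$ are $(1+o(1))\gamma k/n$ w.h.p.

Apply Lemma 6(i) to $O^\top s_k$ with a large constant $K$. Let $X$ be $O$ times the leading $d$ eigenvectors of $\widehat\Delta$. By the Davis–Kahan theorem [24], the squared cosines of $X$ lie in $[k/(4n),2k/n]$ w.h.p. This step takes time $O(k/M)=O(\sqrt L)$.

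Fix a small $\eta$, and continue in three phases.

1. While $\bar q\le\eta$, use $K=1$. Equation (S7) applies. There are $O(L/\delta)$ blocks, each multiplying $\bar q/q$ by at most $1+C\delta\eta$. This phase therefore ends with $q\ge c\eta e^{-C\eta L}$.
2. Set $\bar q=1$, and use $K=K_0$ until $q\ge1-\eta$. Each block increases $\log z$ by at least $\delta/2$. The total time is $O(\eta L+1/\eta)$.
3. Use $K=1$ until $q\ge1-\varepsilon$. Now $\bar q-q\le\eta$, so (S7) applies again.

Since $L\to\infty$ and $\log(1/\varepsilon)=o(L+1/\varepsilon)$, the total time satisfies
$$\gamma^2t\le(1+C\eta+o(1))\Big(L+\frac{1+\gamma}{\varepsilon}\Big).$$
There are $O(\log n)$ blocks. Initially $nq/d\to\infty$, and $q$ grows geometrically until it reaches $1/2$. The failure probabilities in Lemma 5 thus sum to $o(1)$, uniformly in $U$. Choose $\eta$ small in terms of $\rho-1$. ∎

## S-IV. Proof of Theorem 3(a)

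The scheme first finds unusually large rows of $U$. It then spends half of each sample's measurements on those rows and correlates them with the other half. Constants here may depend on $d$ and $z$. Fix a small $\eta$, and put $j=\lfloor m/2\rfloor$ and $w_i=\sqrt n\,U_i^\top\in\mathbb R^d$.

*Step 1: estimate a small set of rows.* Let $U_0$ consist of the first $k=\lceil n/L^3\rceil$ rows. Apply Lemma 6(ii) twice, on disjoint samples, with $K=L$. This produces $\widehat\Delta$ and $\widehat\Delta'$ from $O(n^3/(m^2L^2))=o(N)$ samples.

W.h.p., $\max_i\|U_i\|^2=O(\log n/n)$, so the omitted diagonal has norm $o(\sqrt k/n)$. Let $X$ contain the leading $d$ eigenvectors of $\widehat\Delta$. By (F.4) and Davis–Kahan, the matrix $O=\sqrt{n/k}\,X^\top U_0$ has singular values $1+o(1)$. Define
$$\widehat w_i=\frac{n}{\gamma\sqrt k}\,X^\top\widehat\Delta'e_i.$$
Inequality (S8) with $u=2L$ gives $\|\widehat w_i-Ow_i\|\le C$, except with conditional probability $Ce^{-2L}$. Since $ne^{-2L}=o(m)$, w.h.p. only $o(m)$ rows violate this bound. Call them *bad*.

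*Step 2: select large rows.* The vectors $w_i$ are independent standard Gaussians multiplied by a common matrix $I+o(1)$. Consider a ball of radius $\eta\sqrt L/3$ centered on the sphere of radius $(1-\eta)\sqrt{2L}$. Its Gaussian measure is at least $ce^{-(1-\eta)^2L}$. The expected number of the first $k$ Gaussian rows in it is at least $cm\,e^{\eta L}/L^3\gg m$.

Apply Chebyshev's inequality to a finite net of centers. W.h.p., every point of that sphere has at least $2m$ of the vectors $w_1,\dots,w_k$ within distance $\eta\sqrt L$.

For each $\ell\le d$, let $I_\ell$ index the $j$ estimates $\widehat w_i$ nearest to $(1-\eta)\sqrt{2L}\,e_\ell$. These estimates are within $C\eta\sqrt L$ of that point. Put $x_\ell=j^{-1/2}\mathbf 1_{I_\ell}\in\mathbb R^n$.

By (10), w.h.p. any $m$ rows have total squared norm $O(mL/n)$. Cauchy–Schwarz then shows that the bad rows contribute $o(\sqrt{mL/n})$ to $U^\top x_\ell$. Consequently,
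$$OU^\top x_\ell=\sqrt{2jL/n}\,\big(e_\ell+O(\eta)\big).\tag{S9}$$

*Step 3: estimate the remaining rows.* For each $\ell$, use $B=(1-o(1))N/d$ new samples. Observe $I_\ell$ and a uniform set of $m-j$ other coordinates, with coordinate projector $\Omega$. Average the vectors $T=(x_\ell^\top s)\,\Omega s$.

Condition on $U$ and on the first two steps. The mean of $T$ is $\frac{m-j}{n-j}\gamma UU^\top x_\ell$, with the entries in $I_\ell$ set to zero. This deletion causes relative error $o(1)$, because $mL/n\to0$. Gaussian moment bounds give
$$\operatorname{tr}\operatorname{Cov}T=(1+o(1))(m-j),\qquad\|\operatorname{Cov}T\|\le Cm/n,\qquad\mathbb E\|T\|^4\le Cm^2.$$
The squared norm of the centered sum thus has variance at most $CBm^2+CB^2m^2/n$.

By Chebyshev's inequality, the noise in each average has squared norm $(1+o(1))(m-j)/B$ w.h.p. It is also asymptotically orthogonal to any fixed vector. The $d$ noise vectors are independent, so they are asymptotically orthogonal to each other and to $U$.

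By (S9), the $d$ means are orthogonal up to relative error $O(\eta)$. The ratio of squared mean to squared noise is
$$(1+O(\eta))\,\frac{2\gamma^2j(m-j)LB}{n^3}=(1+O(\eta))\,z.$$
Let $\widehat U$ span the $d$ averages. W.h.p., all its squared cosines equal $z/(1+z)+O(\eta)$. Choosing $\eta$ small completes the proof. ∎
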